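# Sharp Limits for the Complex Sparse Moment Problem without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Li recover $k$-spike mixtures in the plane by treating the spikes as complex numbers. Their analysis rests on one inequality: if the first $2k-1$ complex moments of two mixtures in the unit disk agree up to $\xi$, then their transportation distance is $O(k\,\xi^{1/(2k-1)})$. We determine how far the factor $k$ can be improved. For arbitrary weights it can be replaced by an absolute constant, and by nothing smaller. If all weights are $O(1/k)$, the best factor in the small-noise limit decays polynomially in $k$. Its exponent is exactly $\alpha-1$, where $\alpha$ is Littlewood's constant for the mean spherical derivative of polynomials. By known estimates, this exponent lies between $-0.77$ and $-0.54$, and the Carleson–Jones conjecture is equivalent to its being $-3/4$. The same exponent describes how far apart two such mixtures can be when their first $2k-2$ moments coincide.

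## 1 Background

A probability measure with $k$ atoms is determined by its first $2k-1$ moments. When the moments are noisy and the atoms may be arbitrarily close, individual atoms cannot be recovered, but the measure can still be estimated in transportation distance. We ask how the error depends on $k$ when the atoms are complex.

**The complex sparse moment problem:** Let $\mu=\sum_{i=1}^k w_i\delta_{z_i}$ be a probability measure on the closed unit disk $\mathbb D$. We observe
$$M_t(\mu)=\sum_i w_iz_i^t,\qquad 1\le t\le 2k-1,$$
each with additive error at most $\xi$. No separation is assumed. These numbers are the input to Prony's method. They also describe the far field of $k$ planar point sources.

**Littlewood's constant:** Littlewood [Lit52] asked for the growth of
$$A_n=\sup_{\deg P\le n}\int_{\mathbb D}\frac{|P'|}{1+|P|^2}\,dA,\qquad \alpha=\limsup_{n\to\infty}\frac{\log A_n}{\log n},$$
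where $P$ is a complex polynomial and $dA$ is area measure. Taking $P=z$ gives $A_n\ge1$, and Cauchy–Schwarz gives $A_n\le\pi\sqrt n$. Lewis and Wu [LW88] proved $\alpha<1/2$, and Eremenko [Ere91] proved $\alpha>0$.

Beliaev and Smirnov [BS05], building on work of Binder, Jones, Makarov and Smirnov, identified $\alpha$ with the extremal growth exponent for the length of Green's lines of simply connected domains. That exponent lies between $0.23$ [BS10] and $0.46$ [HS05]. Carleson and Jones [CJ92] showed that it governs the coefficients of bounded univalent functions, and conjectured that it equals $1/4$. We use these results only to interpret our theorem.

### 1.1 Connections to prior work

For real spikes, Rabani, Schulman and Swamy [RSS14] bounded transportation distance in terms of moment distance. Wu and Yang [WY20] obtained the bound $O(k\,\xi^{1/(2k-1)})$, and a recent preprint [Pre27] obtains a factor of order $1/k$ in a bound of this type. On a real interval, the largest distance between two $k$-spike mixtures with the same first $2k-2$ moments is $\Theta(1/k)$ [RSS14, KV17].

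Fan and Li [FL23, Appendix B.2] extended the bound $O(k\,\xi^{1/(2k-1)})$ to complex spikes. This extension underlies the analysis of their two-dimensional algorithm, and hence of their algorithm in higher dimensions. We know of no later improvement of the factor $k$ in the complex case.

## 2 Our Contributions

**Arbitrary weights.** Our first result settles the worst-case error for every $k$ and every noise level.

**Theorem 2.1** (Arbitrary weights, informal). *The optimal error is $\Theta(\xi^{1/(2k-1)})$, with absolute constants. With only $2k-2$ moments the error is $\Theta(1)$, even without noise.*

Thus error $\epsilon$ requires moment accuracy $(\Theta(\epsilon))^{2k-1}$. The inequality of [FL23] asks for $(\Theta(\epsilon/k))^{2k-1}$.

**Nearly uniform weights.** The example behind Theorem 2.1 has a spike of weight more than $1/2$. One might expect the real-line rate $1/k$ to return once heavy spikes are excluded. It does not.

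**Theorem 2.2** (Nearly uniform weights, informal). *Fix $\lambda>1$ and require every weight to be at most $\lambda/k$. As $\xi\to0$, the optimal error is $O(k^{\theta}\xi^{1/(2k-1)})$ for every $\theta>\alpha-1$ and for no $\theta<\alpha-1$.*

| Reference | Spikes | Weights | Factor multiplying $\xi^{1/(2k-1)}$ | Largest distance with $2k-2$ equal moments |
|---|---|---|---|---|
| [RSS14, KV17, Pre27] | real | arbitrary | $\Theta(1/k)$ | $\Theta(1/k)$ |
| [FL23] | complex | arbitrary | $O(k)$ | |
| Theorem 4.1 | complex | arbitrary | $\Theta(1)$ | $\Theta(1)$ |
| Theorem 5.1 | complex | at most $\lambda/k$ | $k^{\alpha-1+o(1)}$ | $k^{\alpha-1+o(1)}$ |

*Table 1: Small-noise bounds. In the last row, the upper bounds hold for all $k$ and the lower bounds for infinitely many $k$.*

**Our techniques:** We bound transportation distance by the area integral of the Cauchy transform $F$ of $\mu-\nu$. Pólya's area theorem then gives the upper bound in Theorem 2.1. In the small-noise limit, $F$ has no zeros in the region that matters. Each closed equipotential there surrounds a single spike, so its flux is controlled by a single weight. This leads to Littlewood's integral.

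For the lower bound, we pull back a real moment-matching pair by a polynomial $f$. The resulting mixtures match the full $2k-2$ moments provided that every critical value of $f$ is a spike of the real pair. We therefore need polynomials that are nearly extremal for Littlewood's problem and have very few critical values, all real. We build them by random composition followed by a maximum principle.

## 3 Preliminaries

For $w\ge1/k$, let $\mathrm{Spike}_k(w)$ be the set of probability measures $\sum_{i=1}^kw_i\delta_{z_i}$ with $z_i\in\mathbb D$ and $0\le w_i\le w$. Put
$$\mathrm{Mom}_K(\mu,\nu)=\max_{t\le K}|M_t(\mu)-M_t(\nu)|.$$

**Transportation distance:** We write $\mathrm{Tran}(\mu,\nu)=\sup\int\phi\,d(\mu-\nu)$, where $\phi$ ranges over real 1-Lipschitz functions. We use the Euclidean metric; the $L_1$ metric changes this by a factor of at most $\sqrt2$. With $\mu,\nu$ ranging over $\mathrm{Spike}_k(w)$, define
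$$\omega_k(\xi,w)=\sup\{\mathrm{Tran}(\mu,\nu):\mathrm{Mom}_{2k-1}(\mu,\nu)\le\xi\},$$
$$D_k(w)=\sup\{\mathrm{Tran}(\mu,\nu):\mathrm{Mom}_{2k-2}(\mu,\nu)=0\},$$
$$C_k(w)=\limsup_{\xi\to0}\ \xi^{-1/(2k-1)}\omega_k(\xi,w).$$

Every estimator has worst-case error at least $\omega_k(\xi,w)/2$. Returning any mixture consistent with the data gives error at most $\omega_k(2\xi,w)$.

Dilating a pair with $2k-2$ equal moments by $(\xi/2)^{1/(2k-1)}$ shows that
$$\omega_k(\xi,w)\ge\tfrac12D_k(w)\,\xi^{1/(2k-1)}\qquad(0<\xi\le1).\tag{1}$$

**Classical facts:** We use the following; see [Ran95, Lev96, Pom92].

**Fact 3.1.** *Let $P$ be monic of degree $n$, and let $E=\{|P|\le r^n\}$.*

1. *(Pólya) The area of $E$ is at most $\pi r^2$.*
2. *(Cartan) The set $E$ is covered by finitely many disjoint closed disks whose radii sum to at most $6r$. In particular, each component of $E$ has diameter at most $12r$.*
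3. *Each component of $E$ contains a root of $P$. If all critical values of $P$ have modulus at most $r^n$, then $E$ is connected.*

Disjointness in (2) is obtained by repeatedly replacing two intersecting disks by one whose radius is at most the sum of theirs.

**Fact 3.2** (Koebe). *If $\varphi$ is univalent on the open disk $D(x,r)$, its image contains $D(\varphi(x),r|\varphi'(x)|/4)$. Moreover, $|\varphi'(y)|\ge|\varphi'(x)|/2$ for $|y-x|\le r/10$.*

## 4 A Tight Bound for Arbitrary Weights

**Theorem 4.1.** *For all $k\ge1$ and $0<\xi\le1$, we have $D_k(1)\ge1/144$ and*
$$\tfrac1{288}\,\xi^{1/(2k-1)}\le\omega_k(\xi,1)\le18\,\xi^{1/(2k-1)}.$$

The upper bound is proved in Appendix A.1. The example is explicit.

*Proof of the lower bounds.* Let
$$f(z)=\int_0^z(1-t^2)^{k-1}\,dt,\qquad a=f(1)\in[1/k,1].$$
Let $\mu$ and $\nu$ be uniform on the $2k-1$ roots of $f-a$ and $f+a$, counted with multiplicity. These polynomials have $k$-fold roots at $1$ and $-1$ respectively, so each measure has at most $k$ spikes. They differ only in the constant term, so Newton's identities give $\mathrm{Mom}_{2k-2}(\mu,\nu)=0$.

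For $|z-1|\le1/4$ we have $|f(z)-a|\le\frac14(9/16)^{k-1}<2a$. Hence $\nu$ has no spike within $1/4$ of the point $1$, where $\mu$ has mass more than $1/2$. Thus $\mathrm{Tran}(\mu,\nu)\ge1/8$.

One of $\pm(2k-1)f$ is monic, and its critical values have modulus at most $2k-1$. By Fact 3.1, both supports lie in a set of diameter at most $12(2k-1)^{1/(2k-1)}\le18$. Translating and shrinking by $18$ gives $D_k(1)\ge1/144$. Now apply (1). ∎

## 5 The Exact Exponent for Nearly Uniform Weights

**Theorem 5.1.**

*(a) There is an absolute constant $C$ such that, for all $k\ge2$, $w\ge1/k$ and $0<\xi\le(2k)^{-8k^2}$,*
$$\omega_k(\xi,w)\le C\,w\,A_{2k}\log k\cdot\xi^{1/(2k-1)}.$$

*(b) Fix $\lambda>1$ and $\epsilon>0$. For every sufficiently large $K$ there is $k\in[K,2K]$ with*
$$D_k(\lambda/k)\ge k^{\alpha-1-\epsilon}.$$

*Consequently, for every fixed $\lambda>1$,*
$$\limsup_{k\to\infty}\frac{\log C_k(\lambda/k)}{\log k}=\limsup_{k\to\infty}\frac{\log D_k(\lambda/k)}{\log k}=\alpha-1.$$

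The last assertion follows from (a), (b) and the inequality $D_k\le2C_k$ given by (1).

The condition $\lambda>1$ is necessary, since $k$ moments determine $k$ equally weighted spikes. Some restriction on $\xi$ is also necessary. The uniform measures on the regular $k$-gons of radii $1/2$ and $1/4$ about the origin have moment distance at most $2^{-k}$ and transportation distance at least $1/4$.

### 5.1 Proof Sketch

For (a), write the Cauchy transform as $F=Q/P$, where $P$ vanishes at the $2k$ spikes. The neighborhoods of zeros of $Q$ contribute little. Elsewhere, $F$ winds once around the origin along each closed equipotential, and $\oint|F|\,|dz|\le2\pi w$. This bounds $|F|$ by $O(w|F'/F|)$ on average. On a set where $|F|$ has a fixed order of magnitude, the integral of $|F'/F|$ is controlled by $A_{2k}$. Only $O(\log k)$ orders of magnitude matter. The complete proof is in Appendix A.2.

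For (b), the relevant quantity at a noncritical value $x$ is
$$L(f,x)=\sum_{f(z)=x}|f'(z)|^{-1}.$$
It is the total distance traveled by the preimages of $x$ per unit motion of $x$. The construction has three steps.

1. We compose random shifts of one good polynomial. This gives degree $n$, only $O(\log n)$ critical values, and $L\ge n^{\alpha-O(\epsilon)}$.
2. We move the critical values onto $[-1,1]$ one at a time. Since $L$ is subharmonic in each of them, we lose only a constant factor overall.
3. We pull back a real signed measure supported on these values and on polylogarithmically many further nodes. This gives $k=n^{1+o(1)}$ and distance at least $L/k^{1+o(1)}$.

The complete proof is in Appendix B.

## 6 Concluding Remarks

Our lower bounds concern the moments $\int z^t$ that appear in the complex inequality of [FL23]. Their algorithm also reads mixed moments, and these can help. Suppose $\sigma=\mu-\nu\ne0$ annihilates $z^t$ for $t\le2k-2$ and $\bar zz^t$ for $t\le2k-3$. The measures on its $2k$ atoms that annihilate $1,z,\dots,z^{2k-3}$ are spanned by $\sigma$ and $z\sigma$. Hence $\bar z=a+bz$ on the support, the spikes are collinear, and the distance is $O(1/k)$.

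We have not proved Theorem 5.1(b) for every large $k$, and we have not determined $\omega_k(\xi,\lambda/k)$ at moderate noise. Our upper bounds are information-theoretic. It would be interesting to attain them with a fast algorithm.

# Appendix

## A Moment-Transportation Inequalities

The case $k=1$ is immediate, so let $k\ge2$ and $n=2k$. Suppose $\sigma=\mu-\nu\ne0$ has moments $m_t$ with $|m_t|\le\xi$ for $t\le n-1$. Note that $m_0=0$. Define
$$u(z)=\int\log|z-y|\,d\sigma(y),\qquad F(z)=\int\frac{d\sigma(y)}{z-y}.$$
Then $du=\operatorname{Re}(F\,dz)$, $|\nabla u|=|F|$ and $\Delta u=2\pi\sigma$.

A 1-Lipschitz function $\phi$ with $\phi(0)=0$ can be truncated to lie between $\pm(2-|z|)_+$ without changing it on $\mathbb D$. Integration by parts therefore gives
$$\mathrm{Tran}(\mu,\nu)\le\frac1{2\pi}\int_{2\mathbb D}|F|\,dA.\tag{2}$$

Let $P=\sum_i p_iz^i$ be the monic polynomial whose $n$ roots are the spikes of $\mu$ and $\nu$, listed with repetition. Then $Q=PF$ is a polynomial. Expanding at infinity gives
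$$Q(z)=\sum_{i=2}^np_i\sum_{t=1}^{i-1}m_tz^{i-1-t}.$$
Put $\rho=6\xi^{1/(n-1)}$. Since $\sum|p_i|\le2^n$, this formula and Cauchy's estimate give
$$|Q|\le\rho^{n-1}\ \text{ on }3\mathbb D,\qquad|Q'|\le\rho^{n-1}\ \text{ on }2\mathbb D.\tag{3}$$

### A.1 Arbitrary Weights

**Lemma A.1.** *Let $r>0$.*

1. *If $S$ has area at most $\pi r^2$, then $\int_S|F|\,dA\le4\pi r$.*
2. *We have $\int_{\{|P|>r^n\}}|P|^{-1}dA\le2\pi r^{2-n}$.*
3. *If $|Q|\le r^{n-1}$ on $S$, then $\int_S|F|\,dA\le6\pi r$.*

*Proof.* For a given area, $\int_S|z-y|^{-1}dA(z)$ is largest when $S$ is a disk centered at $y$. It is therefore at most $2\pi r$. Since $\sigma$ has total variation at most $2$, part 1 follows.

By Fact 3.1(1), the integral in part 2 is at most
$$\int_r^\infty nt^{-n-1}\operatorname{area}\{|P|\le t^n\}\,dt\le\frac{\pi n}{n-2}\,r^{2-n}\le2\pi r^{2-n}.$$

For part 3, apply part 1 on $\{|P|\le r^n\}$ and part 2 on its complement. ∎

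By (2), (3) and Lemma A.1(3), we get $\mathrm{Tran}(\mu,\nu)\le3\rho$. This is the upper bound of Theorem 4.1.

*Remark.* The inequality in [FL23] is stated for signed weights as well. In that generality a bound on total variation is needed. For $0<h\le1$, the signed measure $\frac{\xi}{2h^2}(\delta_h-2\delta_0+\delta_{-h})$ has all moments at most $\xi$, but integrates $|z|$ to $\xi/h$.

### A.2 Proof of Theorem 5.1(a)

The hypothesis on $\xi$ gives $30\rho\le n^{-n}$. All implied constants in this subsection are absolute.

**Localization.** By Fact 3.1(2), cover $E=\{|P|\le(2\rho)^n\}$ by disjoint closed disks $B$ with radii $r_B$ and $\sum r_B\le12\rho$. Keep only the disks that meet $E$. Each of them contains a root of $P$.

By disjointness, $|P|\ge(2\rho)^n$ on each boundary circle. Hence
$$|F|\le2^{-n}/\rho\quad\text{on }\partial B.\tag{4}$$
By (3) and Lemma A.1(2), the complement of the disks contributes $O(2^{-n}\rho)$ to (2).

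Call $B$ *bad* if $Q$ has a zero within distance $24n\rho$ of it, and *good* otherwise. A bad disk and the nearby zero lie in $2\mathbb D$. So (3) gives, on every bad disk,
$$|Q|\le30n\rho\cdot\rho^{n-1}\le(\rho/n)^{n-1}.$$
By Lemma A.1(3), the bad disks together contribute $O(\rho/n)$.

We next discard the extreme values of $|F|$. The disks have total area $O(\rho^2)$, so their part with $|F|<1/(n\rho)$ contributes $O(\rho/n)$. A point with $|F|>n^2/\rho$ lies within $2\rho/n^2$ of a spike. These points have total area at most $4\pi\rho^2/n^3$, and contribute $O(\rho/n)$ by Lemma A.1(1).

It remains to treat the points of good disks at which
$$1/(n\rho)\le|F|\le n^2/\rho.\tag{5}$$

**Equipotentials.** Fix a good disk $B$. By (4), $J=u(\partial B)$ is an interval of length $O(2^{-n})$. Since $u\to0$ at infinity, Green's theorem gives $\int_{\{u=t\}}|F|\,|dz|\le2\pi$ for every regular value $t\ne0$. The coarea formula and Cauchy–Schwarz yield
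$$\int_{B\cap\{u\in J\}}|F|\,dA\le(\pi r_B^2\cdot2\pi|J|)^{1/2}=O(2^{-n/2}r_B).\tag{6}$$

Now let $t\notin J$. Since $F$ has no zero in $B$, the set $B\cap\{u=t\}$ is a finite union of smooth Jordan curves. Let $\Gamma$ be one of them, positively oriented.

Along $\Gamma$, the form $F\,dz$ is purely imaginary and never zero. The tangent of $\Gamma$ turns once, so $F(\Gamma)$ has winding number $-1$ about the origin. By the argument principle, $\Gamma$ encloses exactly one pole of $F$. Since $Q$ does not vanish there, this pole is a simple root of $P$, and its residue is plus or minus a single weight. Consequently,
$$\int_\Gamma|F|\,|dz|=\Big|\int_\Gamma F\,dz\Big|\le2\pi w.\tag{7}$$

**One order of magnitude.** For $\tau>0$, put
$$S=B\cap\{\tau\le|F|<2\tau\},\qquad S'=B\cap\{\tau/2\le|F|\le3\tau\}.$$
Suppose $\Gamma$ meets $S$ at $z_0$. The curve $F(\Gamma)$ winds about the origin, so it must leave the disk $D(F(z_0),\tau/2)$. Hence $\int_{\Gamma\cap S'}|F'|\,|dz|\ge\tau/2$. Together with (7), this gives
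$$\operatorname{length}(\Gamma\cap S)\le\frac{2\pi w}{\tau}\le\frac{4\pi w}{\tau^2}\int_{\Gamma\cap S'}|F'|\,|dz|.$$
Sum over $\Gamma$ and integrate over $t\notin J$. By the coarea formula,
$$\int_{S\cap\{u\notin J\}}|F|\,dA\le\frac{4\pi w}{\tau^2}\int_{S'}|F'||F|\,dA\le36\pi w\int_{S'}\Big|\frac{Q'}Q-\frac{P'}P\Big|\,dA.\tag{8}$$

Since $B$ is good, $|Q'/Q|\le1/(24\rho)$ on $B$. Thus $\int_B|Q'/Q|\,dA=O(r_B)$. Also, on $B$ the modulus $|Q|$ is within a factor $2$ of $|Q(c)|$, where $c$ is the center of $B$.

The polynomial $\widetilde P=\tau P/Q(c)$ therefore satisfies $1/6\le|\widetilde P|\le4$ on $S'$. It follows that
$$\int_{S'}\Big|\frac{P'}P\Big|\,dA\le7\int_B\frac{|\widetilde P'|}{1+|\widetilde P|^2}\,dA\le7r_BA_n.$$
So (8) is $O(wA_nr_B)$.

The range (5) is covered by $O(\log n)$ dyadic values of $\tau$. Summing over these values and over the good disks, and adding (6) and the discarded parts, we obtain
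$$\mathrm{Tran}(\mu,\nu)=O(\rho/n+\rho wA_n\log n).$$
The second term dominates because $w\ge2/n$. ∎

## B Missing Details from Section 5

We prove Theorem 5.1(b). Call a polynomial *normalized* if it is monic and its roots sum to zero. The *multiplicity* of a critical value $v$ of $f$ is $\deg f-|f^{-1}(v)|$. These multiplicities sum to $\deg f-1$. Call $f$ *balanced* if its critical values split into two classes of equal total multiplicity.

Fix $0<\epsilon<1/10$. Since $A_N$ is nondecreasing, there is an odd $N\ge3$ with $A_N\ge40\pi N^{\alpha-\epsilon}$. For a large integer $j$, put
$$n=N^j,\qquad s=(N-1)j,\qquad\zeta_0=1-\frac1s,\qquad p=\frac{\zeta_0+\zeta_0^{-1}}2.$$
Then $\log n\le s=O(\log n)$ and $1+1/(2s^2)\le p\le5/4$. Asymptotic notation below refers to $j\to\infty$ with $\epsilon$ and $N$ fixed.

### B.1 A Polynomial with Few Critical Values

**Lemma B.1.** *For large $j$ there is a balanced normalized polynomial $f$ of degree $n$ with exactly $s$ critical values, all of modulus at least $2$, such that $L(f,p)\ge n^{\alpha-5\epsilon}$.*

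*Proof.* Let $L_{\mathbb D}(g,x)$ be the part of the sum $L(g,x)$ coming from preimages in $\mathbb D$. A change of variables gives
$$I(g):=\int_{\mathbb D}L_{\mathbb D}(g,x)\,dA(x)=\int_{\mathbb D\cap\{|g|<1\}}|g'|\,dA.$$
Clearly $I(g)\le2A_{\deg g}$. Conversely, splitting according to the size of $|P|$ gives
$$\int_{\mathbb D}\frac{|P'|}{1+|P|^2}\,dA\le4\sum_{l\ge0}2^{-l}I(2^{-l}P).$$
So some $g$ of degree at most $N$ has $I(g)\ge A_N/9$.

By Fatou's lemma, $I$ is lower semicontinuous in the coefficients. We may therefore perturb $g$ so that it has degree exactly $N$, has $N-1$ distinct critical values, and satisfies $I(g)\ge4\pi N^{\alpha-\epsilon}$. This $g$ does not depend on $j$.

Choose $a_1,\dots,a_j$ independently and uniformly in $2\mathbb D$. Set $f_0(z)=z$ and $f_l=f_{l-1}\circ(g-a_l)$. By the chain rule,
$$L_{\mathbb D}(f_l,x)\ge\sum_{y\in\mathbb D:\ f_{l-1}(y)=x}\frac{L_{\mathbb D}(g,y+a_l)}{|f_{l-1}'(y)|}.$$
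For each $y\in\mathbb D$, the point $y+a_l$ has density $1/(4\pi)$ on $\mathbb D$. Thus $\mathbb E\,I(f_l)\ge N^{\alpha-\epsilon}\,\mathbb E\,I(f_{l-1})$, and so $\mathbb E\,I(f_j)\ge\pi n^{\alpha-\epsilon}$.

The critical values of $f_j$ are the numbers $f_{l-1}(v-a_l)$, where $1\le l\le j$ and $v$ is a critical value of $g$. They are almost surely distinct. Indeed, the difference of any two is a nonzero polynomial in the latest shift involved.

Each of the $N-1$ values with index $l$ has multiplicity $N^{j-l}$. Since $N-1$ is even, $f_j$ is balanced. Fix shifts for which the values are distinct and $I(f_j)\ge\pi n^{\alpha-\epsilon}$.

Let $r=n^{-3\epsilon}$. For any $v$ and large $j$,
$$\int_{D(v,r)}L_{\mathbb D}(f_j,x)\,dA(x)=r\,I\big((f_j-v)/r\big)\le2rA_n\le2n^{\alpha-2\epsilon}.$$
The $s$ disks of radius $r$ around the critical values thus account for less than half of $I(f_j)$. Hence some $x_0\in\mathbb D$ outside these disks has $L(f_j,x_0)\ge n^{\alpha-\epsilon}/2$.

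Consider $p+4(f_j-x_0)/r$. Its critical values have modulus at least $2$, and its value of $L$ at $p$ is at least $n^{\alpha-4\epsilon}/8$. Its leading coefficient has modulus at least $\min(1,|c|)^n$, where $c$ is the leading coefficient of $g$. Normalizing it by an affine substitution in $z$ multiplies $L$ by at least the constant $\min(1,|c|)$. ∎

### B.2 Making the Critical Values Real

The next lemma is standard. We include its short proof.

**Lemma B.2.** *Let $f$ be normalized of degree $n$, with a critical value $v$. There is a holomorphic family of normalized polynomials $f_t$, defined for small $t$, with $f_0=f$, in which $v$ is replaced by $v+t$. The other critical values and all multiplicities are unchanged.*

*Proof.* Let $c_1,\dots,c_q$ be the distinct zeros of $f'$, with orders $e_i$. Consider the $q$-dimensional family
$$a+n\int_0^z\prod_i(y-c_i)^{e_i}\,dy,\qquad\sum_ie_ic_i=0.$$
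We claim that the values $f(c_1),\dots,f(c_q)$ are local coordinates on it.

A tangent vector gives a polynomial $\dot f$ of degree at most $n-2$, whose derivative vanishes to order at least $e_i-1$ at $c_i$. The variation of $f(c_i)$ is $\dot f(c_i)$. If all these variations vanish, then $\dot f$ has at least $\sum e_i=n-1$ zeros, so $\dot f=0$. The identity $\dot f'/f'=-\sum e_i\dot c_i/(z-c_i)$ then forces $\dot c_i=0$, and hence $\dot a=0$.

The inverse function theorem proves the claim. Now add $t$ to each coordinate that equals $v$. ∎

**Lemma B.3.** *For large $j$ there is a balanced normalized polynomial $f$ of degree $n$ with $L(f,p)\ge n^{\alpha-5\epsilon}/10$, whose $s$ critical values lie in $[-1,1]$ and are at least $n^{-8}$ apart.*

*Proof.* Start from Lemma B.1 and move the critical values one at a time. At each stage, every critical value lies in $[-1,1]$ or has modulus at least $2$. Pick one, $v_0$, of the second kind, and let $V$ be the set of the others.

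For $v\notin V\cup\{p\}$, let $\mathcal F(v)$ be the set of normalized polynomials of degree $n$ having the current critical values and multiplicities, with $v_0$ replaced by $v$. Put
$$\Lambda(v)=\sup_{f\in\mathcal F(v)}L(f,p),$$
with $\Lambda(v)=0$ if the set is empty.

By Fact 3.1, normalized polynomials with bounded critical values have bounded roots, and hence bounded coefficients. The multiset of critical values is continuous in $f$. So is $L(f,p)$, as long as $p$ is not a critical value. Hence the supremum is attained when $\mathcal F(v)$ is nonempty, and $\Lambda$ is upper semicontinuous.

The function $\Lambda$ may blow up at $p$. We remove this singularity with a Blaschke factor. For $v\notin[-1,1]$, write $v=(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$, and define
$$b(v)=\frac{\zeta-\zeta_0}{1-\zeta_0\zeta},\qquad U(v)=|b(v)|\,\Lambda(v).$$

*The function $U$ is subharmonic off $[-1,1]\cup V\cup\{p\}$.* At a point where $U>0$, extend a maximizing polynomial to a holomorphic family by Lemma B.2. The preimages of $p$ are simple and move holomorphically. Along this family, $|b|L$ is therefore a sum of moduli of holomorphic functions. It lies below $U$ and equals $U$ at the given point. This proves the local submean inequality, which is trivial where $U=0$.

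*The function $U$ is at most $n^2$.* Let $\eta=\min\{|v-p|,1/(2s^2)\}$. Every $f\in\mathcal F(v)$ has $n$ inverse branches on $D(p,\eta)$. Each maps into one component of $\{|f-p|\le1\}$, which has diameter at most $12$. Cauchy's estimate gives $\Lambda(v)\le12n/\eta$. Since $b(p)=0$ and $|b|\le1$, the Schwarz lemma gives $|b(v)|\le2s^2\eta$. Thus $U\le24ns^2\le n^2$.

In the coordinate $\zeta$, the finitely many punctures are removable. So $U$ extends to a bounded subharmonic function on the open unit disk.

Call $x\in[-1,1]$ *admissible* if its distance from $V$ exceeds $n^{-8}$. Let $\Lambda^*$ be the supremum of $\Lambda$ over admissible points. At points of the unit circle lying over admissible $x$, upper semicontinuity gives $\limsup U\le\Lambda^*$. The remaining points of the circle form finitely many arcs of total length $O(sn^{-4})$.

The point $v_0$ corresponds to $|\zeta|\le1/3$, where the Poisson kernel is at most $2$. The maximum principle gives
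$$U(v_0)\le\Lambda^*+O(sn^{-2}).$$
Moreover,
$$|b(v_0)|\ge\frac{\zeta_0-1/3}{1-\zeta_0/3}\ge1-\frac2s.$$
We can therefore replace $v_0$ by an admissible point so that the new polynomial satisfies
$$L_{\rm new}\ge(1-2/s)L_{\rm old}-1/n.$$

After $s$ steps we have $L\ge(1-2/s)^sn^{\alpha-5\epsilon}-s/n$. This is at least $n^{\alpha-5\epsilon}/10$ for large $j$, because $\alpha-5\epsilon>-1/2$. The multiplicities never change, so the final polynomial is balanced. ∎

### B.3 Constructing the Mixtures

**Lemma B.4.** *Let $f$ have degree $n$. Let $X\subset\mathbb R$ be a nonempty set of even size containing all critical values of $f$. Put $R(x)=\prod_{y\in X}(x-y)$ and $\tau(y)=c/R'(y)$, where $c>0$. Suppose the critical values with $\tau>0$ have total multiplicity $(n-1)/2$. Define*
$$\sigma=\sum_{y\in X}\tau(y)\sum_{f(z)=y}\delta_z,\qquad k=\frac{n|X|-n+1}2,$$
*counting preimages with multiplicity. Then $\sigma$ has exactly $k$ positive and $k$ negative atoms, and its moments of orders $0,\dots,2k-2$ vanish.*

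*Proof.* The signs of $\tau$ alternate along $X$. Each sign therefore occurs at $|X|/2$ nodes, and these have $n|X|/2-(n-1)/2=k$ distinct preimages.

By partial fractions, the Cauchy transform of $\sigma$ is
$$\sum_{y\in X}\tau(y)\frac{f'}{f-y}=\frac{cf'}{R\circ f}=O(|z|^{-2k})\qquad(z\to\infty).$$
Its coefficient of $z^{-t-1}$ is the $t$-th moment of $\sigma$. ∎

*Proof of Theorem 5.1(b).* Given a large $K$, take the largest $j$ with $ns^3\le K$. Then $K=O(ns^3)$. Let $f$ be given by Lemma B.3, and split its critical values into two classes of equal total multiplicity.

**The nodes.** Whenever two consecutive critical values belong to the same class, insert their midpoint. The resulting set $Y\subset[-1,1]$ has at most $2s$ points, at mutual distances at least $n^{-8}/2$. Signs that alternate along $Y$ are constant on each class and opposite on the two classes.

Put $h=s^{-4}$. Let $X$ consist of $Y$ and the Chebyshev nodes
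$$x_i=p+h\cos(\pi i/M),\qquad0\le i\le M,$$
where $s^3\le M\le s^4$ and $|X|$ is even. These nodes lie to the right of $1+1/(4s^2)$, so Lemma B.4 applies.

As $M$ runs over its allowed values, $k$ increases in steps of $n$ from below $K$ to above $2K$. Fix $M$ with $k\in[K,2K]$. Then
$$k=(1+o(1))\,nM/2=n^{1+o(1)}.$$

**The weights.** Let $T(x)=\prod_i(x-x_i)$. The identity
$$T(p+h\cos\theta)=-2^{1-M}h^{M+1}\sin\theta\,\sin M\theta$$
shows that $|T'(x_i)|=2M(h/2)^M$ at interior nodes, and twice this at the two endpoints. Also,
$$\prod_{y\in Y}(x_i-y)=(1+O(hs^3))\prod_{y\in Y}(p-y).$$
Choose $c=2M(h/2)^M\prod_{y\in Y}(p-y)$. Then $|\tau(x_i)|=1+o(1)$ uniformly at interior nodes, and $|\tau(x_i)|=1/2+o(1)$ at the endpoints.

For $y\in Y$, we have $|R'(y)|\ge(2n^8)^{-2s}(4s^2)^{-M-1}$. Hence
$$|\tau(y)|\le8Ms^2(6n^8)^{2s}(2/s^2)^M\le1/n,$$
because $\log n\le s$ and $s^3\le M\le s^4$.

A preimage has multiplicity at most $n$, and the preimages of the $x_i$ are simple. So every atom of $\sigma$ has absolute weight at most $1+o(1)$. The positive and negative parts of $\sigma$ have the same mass, namely
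$$\frac n2\sum_{y\in X}|\tau(y)|=(1+o(1))k.$$
Dividing by this mass gives two $k$-spike probability measures $\mu,\nu$. Their first $2k-2$ moments agree, and their weights are at most $(1+o(1))/k\le\lambda/k$.

**The distance.** Let $x_*=x_{\lfloor M/2\rfloor}$. The disk $D(x_*,h/M)$ contains no other node. All inverse branches of $f$ are univalent on $D(p,1/(2s^2))$, so Fact 3.2 gives $L(f,x_*)\ge L(f,p)/2$.

By the same fact, each $z\in f^{-1}(x_*)$ is at distance at least $h/(4M|f'(z)|)$ from every other atom of $\sigma$. These points belong to the same mixture, and each has weight at least $1/(2k)$. Any coupling must move this weight to other atoms. Therefore
$$\mathrm{Tran}(\mu,\nu)\ge\frac{h}{16kM}\,L(f,p)\ge k^{\alpha-1-5\epsilon-o(1)}.$$

Finally, all spikes lie in $\{|f|\le2\}$. By Fact 3.1, this set is connected and has diameter at most $24$. Translating and shrinking by $24$ places both mixtures in $\mathbb D$ and preserves the equality of moments. Thus $D_k(\lambda/k)\ge k^{\alpha-1-6\epsilon}$ for large $K$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

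## C Other Related Work

For equal weights, the moment problem is essentially the perturbation problem for polynomial roots. There, Bhatia, Elsner and Krause [BEK90] replaced the linear factor in Ostrowski's bound by a constant. The upper bound of Theorem 4.1 is an analogue for unknown weights.

The polynomial in Section 4 is the Shabat polynomial of a double star, and the counting in Lemma B.4 is familiar from that theory [LZ04]. Iteration was used to bound Littlewood's integral from below by Eremenko [Ere91], and is related to the fractal approximation of [CJ92].

The idea of moving critical values and applying subharmonicity comes from Eremenko and Hayman [EH99], who used it for lengths of lemniscates. Binder, Makarov and Smirnov [BMS03] used a related argument for Julia sets. Lemma B.3 adapts this idea to obtain critical values that are few, real and separated.
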